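# No Computable Bound for Coefficient Reduction in Piecewise Linear Knapsack Problems with Integer Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact algorithms of Kameshwaran and Narahari for the nonconvex piecewise linear knapsack problem are pseudo polynomial in the demand or in the optimal cost. In 0-1, multiple choice, and tree knapsack problems, these numbers can always be reduced to polynomially many bits without changing the optimal solutions. This paper shows that divisible segments destroy this property. Call the record of which segment of each item is used the *pattern* of a solution. With integer quantities, we prove the following. (1) No computable function of the number of items bounds the demand, or the optimal cost, needed to reproduce the set of optimal patterns of an instance. This holds even if 12 items have one linear segment each and all others are indivisible. (2) With 20 such items, the same holds for instances without ties, if the sequence of optimal patterns over all demands is to be reproduced. (3) It is undecidable whether a given set, or sequence, of optimal patterns arises from an instance of this kind. With real quantities and a single demand, we prove a doubly exponential lower bound. In that setting, a computable bound for instances with these two types of items exists if and only if Hilbert's tenth problem over the rationals is decidable.

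**Keywords**

Piecewise linear knapsack problems, coefficient reduction, dynamic programming, winner determination, Hilbert's tenth problem.

**Acronyms**

| | |
|---|---|
| DP | Dynamic Programming |
| MKP | Multiple Choice Knapsack Problem |
| PLKP | Piecewise Linear Knapsack Problem |

## 1 Introduction

In the *piecewise linear knapsack problem* (PLKP), a buyer meets a demand $B$ at least cost from $N$ items, each priced by a piecewise linear function of the quantity bought. Kameshwaran and Narahari [10] studied it as the winner determination problem of volume discount auctions. They showed that it is close to the multiple choice knapsack problem (MKP): some optimal solution has all items but one at break points. From this they derived dynamic programming (DP) algorithms with running times $O(NL\overline B)$ and $O(NL\overline C)$. Here $L$ is the number of segments, $\overline B\ge B$, and $\overline C$ is an upper bound on the optimal cost. The first algorithm solves the problem for every demand up to $B$, which is what their application to configurable bids requires.

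Such bounds can be improved by speeding up the recursion or by making the numbers smaller. The first approach has recently progressed for MKP [13, 16], with running times that remain polynomial in the weights. This paper determines how far the second approach can go for PLKP.

### 1.1 Coefficient Reduction

A linear inequality in $m$ binary variables has an equivalent form with integer coefficients of size $2^{O(m\log m)}$ [12], and Håstad [8] showed that this order is necessary. Reduction procedures for integer programs go back to Bradley, Hammer, and Wolsey [2]. Frank and Tardos [6] gave a polynomial time procedure that yields $O(m^3)$ bits.

Their procedure was used to compress knapsack and other weighted problems in [5], and it was extended to a class of nonadditive objectives in [1]. Bounds for separable objectives over a fixed box of integers were given in [4]. A related inverse question, which asks what profiles of optimal values can arise from a 0-1 knapsack instance, was studied in [3]. These results do not settle the case of PLKP, where the cost of a partly used segment is the product of a slope and a combination of quantities.

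Our method comes from discrete geometry. Von Staudt's constructions encode arithmetic by points and lines, and they underlie Mnëv's universality theorem [11]. Point configurations can require doubly exponential coordinates [7], and their realizability over the rationals is tied to Hilbert's tenth problem over the rationals [14]. The multiplication step in Section 4 is a von Staudt construction, and Theorem 2 is the analogue of [7, 14].

The new ingredients are a way to impose such relations through knapsack optimality alone, and two devices that force a quantity to equal exactly one unit. The latter allow us to use the undecidability of Hilbert's tenth problem over the integers.

### 1.2 Contributions and Outline

Section 2 defines equivalent instances and shows that $O(N\log N)$ bits suffice in the simplest cases. Section 3 prepares the constructions. The contributions are as follows.

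- Section 4 treats a single demand. With integer quantities, no computable function of $N$ bounds the demand or the optimal cost needed to keep all optimal patterns. With real quantities, doubly exponential numbers are needed.
- The instances of Section 4 have many optimal patterns. Section 5 treats all integer demands together and rules out a computable bound even for instances with exactly one optimal pattern at every demand.
- Section 6 deduces that the two corresponding inverse problems are undecidable. Section 7 concludes.

These are unconditional lower bounds on preprocessing that preserves solutions. They are not lower bounds on running time, and they do not exclude compression that keeps only the answer to a decision question.

## 2 The Piecewise Linear Knapsack Problem

Item $j$ has break points $0\le\underline a_j=\tilde\delta_j^0<\dots<\tilde\delta_j^{l_j}=\overline a_j$, where $l_j\ge0$ and $\overline a_j\ge1$. Its cost satisfies $Q_j(0)=0$, and $Q_j(\underline a_j)>0$ if $\underline a_j>0$. On *segment* $s\ge1$, which is the interval $(\tilde\delta_j^{s-1},\tilde\delta_j^s]$,

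$$Q_j(q)=Q_j(\tilde\delta_j^{s-1})+n_j^s+\beta_j^s\,(q-\tilde\delta_j^{s-1}),\qquad n_j^s\ge0,\quad \beta_j^s>0. \tag{1}$$

All data are integers. We use rational prices in constructions and clear the denominators at the end.

An *allocation* chooses an integer $q_j\in\{0\}\cup[\underline a_j,\overline a_j]$ for each item. It is feasible for demand $b$ if $\sum_jq_j\ge b$. Demands are integers between $0$ and the total supply $\sum_j\overline a_j$. The least cost of a feasible allocation in instance $I$ is denoted by $Z(I,b)$.

### 2.1 Equivalent Instances

The *state* of item $j$ is "out" if $q_j=0$, is $0$ if $q_j=\underline a_j>0$, and is $s$ if $q_j$ lies in segment $s$. The *pattern* of an allocation is its vector of states. Given an optimal pattern, one recovers an optimal allocation by filling the chosen segments in order of slope. Let $\mathcal O(I,b)$ be the set of patterns of optimal allocations.

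**Definition 1 (Equivalence)** *Instances $(I,B)$ and $(I',B')$ on the same items are equivalent if $\mathcal O(I,B)=\mathcal O(I',B')$.*

**Definition 2 (Table)** *The table of $I$ is the sequence $\mathcal O(I,0),\mathcal O(I,1),\dots$ over all demands, with each run of equal terms replaced by one entry. The instance is tie-free if every entry is a single pattern.*

The table does not record the demands at which the entries change. Both definitions therefore allow every quantity and every price to be altered.

An item is *indivisible* if $l_j=0$. It is *divisible* if $\underline a_j=0$ and $l_j=1$, so that it has a fixed charge and a unit price. An instance is *simple* if every item is of one of these two types. In a simple instance, a pattern is just the *winner set* $\{j:q_j>0\}$.

Our hard instances are simple. The lower bounds allow them to be replaced by arbitrary PLKP instances.

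### 2.2 Related Knapsack Problems

The classical argument gives the following baseline. It applies in the same way to MKP and to tree knapsack problems.

**Proposition 1** *A simple instance $(I,B)$ with at most one divisible item has an equivalent simple instance with all data at most $(2N+1)!$. If no item is divisible, the table can be preserved as well.*

*Proof:* See Appendix.

## 3 Arithmetic Systems and Windows

### 3.1 Arithmetic Systems

A *system* $\Sigma$ has finitely many variables. One of them is named $u$, and $k\ge1$ others are called *multipliers*. The value of variable $v$ is written $X_v$, and $X(A)=\sum_{v\in A}X_v$. There are two kinds of equations:

- a *sum equation* $X(A)=X(A^*)$, with $A$ and $A^*$ disjoint and nonempty;
- a *product equation* $X_z=X_xX_y$, with $x$ a multiplier.

For each multiplier $x$, the system must contain the product equation $X_x=X_xX_u$ and a sum equation $X_x=X_u+X_{x^\circ}$ with a further variable $x^\circ$. A *solution* is an assignment of positive integers with $X_u=1$ that satisfies all equations. In a solution, every multiplier is thus at least 2.

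**Proposition 2**

*(a) From $P\in\mathbb Z[x_1,\dots,x_k]$ one can compute a system with $k$ multipliers whose solutions correspond, through the multipliers, to the zeros of $P$ in integers greater than 1. Its positive rational solutions correspond in the same way to the zeros in rationals greater than 1.*

*(b) There is no computable function $G$ such that every solvable system $\Sigma$ with nine multipliers has a solution with all multipliers at most $G(\Sigma)$.*

*Proof:* See Appendix.

### 3.2 Windows

We use the usual digit encoding to place many small problems inside one instance. A *group* consists of one or two *options*, each of one of the following forms.

- A *point* $(X,\gamma)$ supplies the integer offset $X\ge0$ at local cost $\gamma$.
- A *line* $(n,\beta,h)$, with $\beta>0$ and integer $h\ge0$, supplies any integer offset $\theta\le h$ at local cost $n+\beta\theta$. The offset may be negative.

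Number the groups $g=1,\dots,m$, and let $M$ and $\Gamma$ be large integers. A point of group $g$ becomes an indivisible item with quantity $3^gM+X$ and cost $3^g\Gamma+\gamma$. A line becomes a divisible item with capacity $3^gM+h$ and cost

$$3^g\Gamma+n+\beta(q-3^gM)\qquad\text{for } q>0.$$

The instance may also have *spot items*. These are divisible, cost $2q$, and have capacities independent of $M$ and $\Gamma$.

A *window* is a pair $(S,t)$, where $t$ is an integer and $S$ is a set of groups that together contain at most one line. Its *local problem* is to choose one option from each group in $S$, and amounts of the spot items, so that the offsets and amounts total at least $t$. The objective is the sum of the local costs and spot costs. Put $\kappa(S)=\sum_{g\in S}3^g$.

**Proposition 3** *Fix finitely many windows whose local problems are feasible. For suitable $M$ and $\Gamma$, the construction gives a simple instance with the following properties.*

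*(a) For each of these windows with $S\neq\emptyset$, the optimal winner sets at demand $\kappa(S)M+t$ are those of the local problem.*

*(b) One can add an indivisible selector item $s_\tau$ for each window $\tau$, and choose one demand $B$, so that the optimal winner sets at $B$ are exactly the sets $\{s_\tau\}\cup W$ with $W$ optimal for the local problem of $\tau$.*

*Proof:* See Appendix.

A *lot* $v=(X_v,\gamma_v)$, with both entries positive, is a group with the points $(0,0)$ and $(X_v,\gamma_v)$. Their items are $v^-$ and $v^+$, and we call $X_v$ the *length* of the lot.

Within a given window, $\langle A\rangle$ denotes the winner set that contains $v^+$ for $v\in A$ and $v^-$ for the other lots of the window. Further items are listed after a semicolon, as in $\langle A;e\rangle$. The selector, if there is one, is understood.

### 3.3 Reading Numbers from Another Instance

Let $I$ be built as above, and let $I'$ be any instance on the same items. A winner set of $I$ is read as a pattern of $I'$ by giving state 0 to its indivisible members and state 1 to its divisible members.

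For an item $j$ that is indivisible in $I$, let $a'(j)$ and $c'(j)$ be its quantity and cost in state 0 in $I'$. Extend both additively to sets. For a lot $v$, define

$$X'_v=a'(v^+)-a'(v^-),\qquad \gamma'_v=c'(v^+)-c'(v^-).$$

For an item $j$ that is divisible in $I$, let $\ell_j$ be the affine function given by (1) for segment 1 in $I'$, and let $\beta'_j$ be its slope. Equation (1) gives the following fact.

**(R)** If $q_j$ lies in segment 1, then $q_j-1$ is a permitted quantity and costs at most $\ell_j(q_j-1)$. Hence an optimal allocation with an item in state 1 meets the demand exactly.

## 4 A Lower Bound for a Single Demand

### 4.1 The Instance

Let $X$ be a solution of a system $\Sigma$ with $k$ multipliers. We use:

- a lot $v=(X_v,2X_v)$ for each variable $v$;
- a separate lot $w=(2X_z,2X_z)$ for each product equation $X_z=X_xX_y$;
- a group $r_0$ consisting of the line $(0,1,0)$;
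- for each multiplier $x$, a group $r_x$ consisting of the line $(0,\beta_x,0)$, where $\beta_x=(2\xi-2)/(2\xi-1)\in(0,1)$ and $\xi=X_x/X_u$;
- two spot items $e$ and $f$, each with capacity one more than the largest value of a variable.

The item of a group with a single line carries the name of the group. Apply Proposition 3(b) to the windows of Table 1, and call the result $(I,B)$. It has $k+3$ divisible items. Its number of items depends only on $\Sigma$ and is linear in the number of variables and equations.

| No | Used for | $S$ | $t$ | Optimal | Not optimal |
|---|---|---|---|---|---|
| 1 | once | $\emptyset$ | $2$ | $\langle\emptyset;e\rangle,\ \langle\emptyset;f\rangle,\ \langle\emptyset;e,f\rangle$ | |
| 2 | each variable | $v$ | $X_v$ | $\langle v\rangle,\ \langle\emptyset;e\rangle$ | $\langle\emptyset;e,f\rangle$ if $v=u$ |
| 3 | each variable | $v$ | $X_v+1$ | $\langle v;e\rangle,\ \langle\emptyset;e\rangle$ | |
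| 4 | each sum | $A\cup A^*$ | $X(A)$ | $\langle A\rangle,\ \langle A^*\rangle$ | |
| 5 | each product | $r_0,w$ | $0$ | $\langle\emptyset;r_0\rangle,\ \langle w;r_0\rangle$ | |
| 6 | each product | $z,w$ | $X_z$ | $\langle z\rangle,\ \langle w\rangle$ | |
| 7 | each product | $z,w$ | $2X_z$ | $\langle w\rangle$ | $\langle z\rangle$ |
| 8 | each product | $r_x,y,w$ | $X_y$ | $\langle y;r_x\rangle,\ \langle w;r_x\rangle$ | |

Table 1: Windows for a single demand. Other winner sets may also be optimal.

**Proposition 4** *The last two columns of Table 1 are correct.*

*Proof:* In windows 1–4, every unit of offset or spot supply costs 2. The local cost is therefore at least $2t$, with equality exactly when the total is $t$. Each set listed as optimal can attain this total. In window 2 for $u$ we have $t=1$, while $\langle\emptyset;e,f\rangle$ supplies at least 2.

In window 5, the cost is at least the total supplied, which is at least 0. Both listed sets attain cost 0.

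In window 6, a choice with $z^+$ or $w^+$ costs at least $2X_z$. A choice with neither buys at least $X_z$ spot units. Both listed sets cost $2X_z$.

In window 7, a choice without $w^+$ costs at least $4X_z$. The cheapest choice with $w^+$ is $\langle w\rangle$, which is feasible and costs $2X_z$. The set $\langle z\rangle$ is infeasible.

In window 8, the relation $X_z=\xi X_y$ gives

$$\gamma_y-\beta_xX_y=\gamma_w-\beta_xX_w=(2-\beta_x)X_y .$$

A feasible choice that uses $i$ of the items $y^+,w^+$ and $q$ spot units thus costs at least $\beta_xX_y+(2-\beta_x)(iX_y+q)$. If $i=0$, then $q\ge X_y$, because the offset of the line is at most 0. So the cost is always at least $2X_y$. The two listed sets attain this cost, with line offsets $0$ and $X_y-2X_z$. ■

### 4.2 Recovering a Solution

**Proposition 5** *If $(I',B')$ is equivalent to $(I,B)$, then the numbers $X'_v$ form a solution of $\Sigma$. Moreover, $X'_v\le\min\{B',Z(I',B')\}$ for every variable $v$.*

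*Proof:* We proceed in four steps.

*The spot items remain linear.* Let $s$ be the selector of window 1, and put $d=B'-a'(s)$. The patterns $\langle\emptyset;e\rangle$ and $\langle\emptyset;f\rangle$ are optimal, so by (R), $d$ lies in segment 1 of both $e$ and $f$.

Take an optimal allocation with pattern $\langle\emptyset;e,f\rangle$. Then $q_e+q_f=d$, so $q_e,q_f<d$. Moving one unit from $e$ to $f$ is permitted and changes the cost by at most $\beta'_f-\beta'_e$. By optimality and symmetry, the two slopes have a common value $\lambda$.

Now move units from $e$ to $f$ until $e$ reaches its first break point $\underline a_e$. Item $f$ stays in segment 1, so the cost falls by $n_e^1$. Hence $n_e^1=0$ and the new allocation is optimal. No optimal pattern of $I$ has $e$ in state 0, so $\underline a_e=0$ in $I'$. The same holds for $f$. Both items therefore cost $\lambda q$ on segment 1.

*The variables are positive and $X'_u=1$.* Equating the two costs in window 3, and using (R), gives

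$$\gamma'_v=\lambda X'_v. \tag{2}$$

In window 2, let $d_v>0$ be the quantity of $e$ in the optimal allocation with pattern $\langle\emptyset;e\rangle$. Equating the two costs gives $\gamma'_v=\lambda d_v$. Thus $X'_v=d_v$ is a positive integer. We also have $d_v\le B'$ and $d_v\le\lambda d_v\le Z(I',B')$.

If $d_u\ge2$, moving one unit from $e$ to $f$ gives an optimal allocation with pattern $\langle\emptyset;e,f\rangle$. Table 1 excludes this, so $X'_u=1$.

*The sum equations hold.* Window 4 gives $\gamma'(A)=\gamma'(A^*)$. By (2), $X'(A)=X'(A^*)$.

*The product equations hold.* Write $\beta'_0$ and $\beta'_x$ for the slopes of $r_0$ and $r_x$ in $I'$. Windows 5 and 6 give

$$\beta'_0X'_w=\gamma'_w=\gamma'_z=\lambda X'_z. \tag{3}$$

If $\beta'_0=\lambda$, then $\langle z\rangle$ and $\langle w\rangle$ have the same quantity and cost in window 7. Only one of them is optimal, so $\beta'_0\ne\lambda$.

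Window 8 gives $\gamma'_y-\beta'_xX'_y=\gamma'_w-\beta'_xX'_w$. By (2) and (3), this reads

$$(\lambda-\beta'_x)\,X'_y=\frac{\lambda}{\beta'_0}\,(\beta'_0-\beta'_x)\,X'_z .$$

If $\beta'_x=\beta'_0$, this forces $\lambda=\beta'_x=\beta'_0$, which was excluded. So the equation determines the ratio $X'_z/X'_y$, and this ratio depends only on the multiplier $x$. The product equation $X_x=X_xX_u$ shows that the ratio is $X'_x/X'_u$. Therefore $X'_zX'_u=X'_xX'_y$, and $X'_u=1$ completes the proof. ■

**Theorem 1** *Let quantities be integers. For every computable function $F$, there is a simple instance $(I,B)$ with $N$ items, 12 of them divisible, such that every equivalent PLKP instance $(I',B')$ has $B'>F(N)$ and $Z(I',B')>F(N)$.*

*Proof:* Suppose that this fails for some computable $F$. Let $\Sigma$ be a solvable system with nine multipliers, and build $(I,B)$ from one of its solutions. This instance has 12 divisible items, and its number of items $N(\Sigma)$ is computable from $\Sigma$ alone. By assumption, some equivalent instance has $\min\{B',Z(I',B')\}\le F(N(\Sigma))$. By Proposition 5, $\Sigma$ has a solution bounded by $F(N(\Sigma))$. This contradicts Proposition 2(b). ■

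### 4.3 Real Quantities

Integrality of allocations was needed only to obtain $X'_u=1$. In this subsection alone, the $q_j$ may be real, while the data remain integers.

**Theorem 2** *Let quantities be real.*

*(a) For some $c>0$ and infinitely many $N$, there is a simple instance with $N$ items such that every equivalent PLKP instance has $\min\{B',Z(I',B')\}\ge2^{2^{cN}}$.*

*(b) The following statements are equivalent.*

*(i) For some computable $F$, every simple instance $(I,B)$ has an equivalent simple instance with all data at most $F(N)$.*

*(ii) It is decidable whether a multivariate integer polynomial has a rational zero.*

*Proof:* Call a vector $X$ of positive integers a *scaled solution* if $X/X_u$ satisfies the equations of $\Sigma$. The construction of Section 4.1 applies to scaled solutions, since $\xi>1$.

The proofs of Propositions 3 and 4 hold for real quantities, except for the exclusion in window 2. In the proof of Proposition 5, replace the removal or transfer of one unit by that of a sufficiently small amount, and omit the argument for $X'_u=1$. It follows that every equivalent instance yields a scaled solution $X'$ bounded by $\min\{B',Z(I',B')\}$.

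For (a), take multipliers $x_1,\dots,x_k$ with the required equations, together with $X_{x_1^\circ}=X_u$ and $X_{x_{i+1}}=X_{x_i}X_{x_i}$ for $i<k$. This system is solvable, and $N=O(k)$. Every scaled solution has $X'_{x_k}=2^{2^{k-1}}X'_u\ge2^{2^{k-1}}$.

For (b), assume (i). Given a polynomial, replace each unknown by a difference of two new unknowns. The original polynomial has a rational zero exactly when the new one has a rational zero with all coordinates greater than 1. By Proposition 2(a), this happens exactly when the associated system $\Sigma$ has a scaled solution. If there is one, there is one bounded by $F(N(\Sigma))$. A finite search decides this, which proves (ii).

Conversely, assume (ii). Fix $N$, the set of divisible items, and a nonempty family of winner sets. The real data for which this is the optimal family form a semialgebraic set, and quantifier elimination [15] computes a description of it. The set is invariant under changes of the units of quantity and money. It therefore has an integer point exactly when it has a rational point.

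Over the rationals, $p>0$ is equivalent to the solvability of $p\,(y_1^2+\dots+y_4^2)=1$. Conjunctions and disjunctions of equations can be merged by sums of squares and by products. So (ii) decides whether the family is realizable. Search for one integer realization of each of the finitely many realizable cases, and let $F(N)$ be the largest number found. ■

## 5 A Lower Bound for All Demands, without Ties

The previous construction expresses equations by ties in cost. We now return to integer quantities and show that ties are unnecessary when the whole table is preserved. The table will enforce strict inequalities, and integrality will turn pairs of them into equations.

### 5.1 The Instance

Let $X$ be a solution of a system $\Sigma$ with $k$ multipliers. Put $\epsilon=1/(2\max_vX_v)$, with the maximum over the variables. There are no spot items or selectors.

A *rate* $r$ is a group with the point $(0,0)$ and a line $(n_r,\beta_r,h)$. Their items are $r^-$ and $r^+$. We use $2k+2$ rates, with slopes

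$$\beta_*=40,\qquad\beta_0=34,\qquad\overline\beta_x=34(X_x+\epsilon),\qquad\underline\beta_x=34(X_x-\epsilon),$$

where $x$ ranges over the multipliers. The rate with slope $\beta_*$ is $r_*$. The slopes satisfy the following comparisons, where (5) is taken for every multiplier and (6) for every product equation:

$$\beta_*\cdot10<\beta_0\cdot12, \tag{4}$$

$$\beta_0X_x<\overline\beta_x\cdot1,\qquad\underline\beta_x\cdot1<\beta_0X_x, \tag{5}$$

$$\overline\beta_xX_y<\beta_0(X_z+1),\qquad\beta_0(X_z-1)<\underline\beta_xX_y. \tag{6}$$

Each has the form $\beta_rY<\beta_sY^*$, with positive integers $Y,Y^*$ and $s\ne r_*$. The *main lots* are:

- a lot $v=(X_v,36)$ for each variable $v$, so that $u=(1,36)$;
- the lots $\bar u=(1,36)$, $v_1=(1,40)$, and $v_2=(2,79)$;
- three lots $d_1,d_2,d_3$, each equal to $(3,36)$;
- for each comparison $\beta_rY<\beta_sY^*$ in (4)–(6), two lots $(Y,\gamma)$ and $(Y^*,\gamma^*)$ with rational costs satisfying $\beta_rY<\gamma<\gamma^*<\beta_sY^*$.

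For every set $A$ of main lots, add a *probe* lot $p_A$ of length $X(A)+1$, whose cost exceeds the total cost of the main lots. Let $h$ exceed the length of every lot. Put $n_{r_*}=2$, and $n_r=\beta_rh$ for the other rates.

Apply Proposition 3(a) to the finitely many windows named in the proofs below. Then add $\eta2^j$ to the cost of including item $j$. For a small rational $\eta>0$, this preserves all strict cost comparisons between allocations and gives different costs to different winner sets. The resulting instance $I$ is tie-free, and its winner set at each demand was already optimal before the perturbation. Its number of items depends only on $\Sigma$.

### 5.2 Inequalities Preserved by the Table

Let $I'$ have the same table as $I$. At each demand of $I'$, a feasible allocation whose pattern differs from the entry is strictly more expensive. For a rate $r$, write $\ell_r$ and $\beta'_r$ for the data of $r^+$. We use two facts about $I'$.

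**(T1)** Let $W$ be an entry that consists of indivisible items. It remains the unique optimum as long as it is feasible, because the feasible set shrinks as the demand grows. So $W$ occupies one position of the table, its run ends at demand $a'(W)$, and the next entry is optimal at $a'(W)+1$.

**(T2)** For every rate $r$, the quantity $a'(r^-)+1$ lies in segment 1 of $r^+$. Indeed, the windows $(\{r\},0)$ and $(\{r\},1)$ show that $\{r^+\}$ directly follows $\{r^-\}$. Now apply (T1) and (R).

**Proposition 6** *The following hold for all lots $v,w$, sets of lots $A$, and rates $r$.*

*(a) $X'_v\ge1$ and $\gamma'_v>0$.*

*(b) If $\gamma_v<\gamma_w$, then $\gamma'_v<\gamma'_w$.*

*(c) If $w\notin A$ and $\gamma_w>\gamma(A)$, then $X_w>X(A)$ if and only if $X'_w>X'(A)$.*

*(d) If $\gamma_v>\beta_rX_v$, then $\gamma'_v>\beta'_rX'_v$.*

*(e) If $r\ne r_*$ and $\gamma_v<\beta_rX_v$, then $\gamma'_v<\beta'_rX'_v$.*

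*Proof:* (a) For $S=\{v\}$ and $t=0,1$, the entries are $\{v^-\}$ and $\{v^+\}$. By (T1), $\{v^+\}$ is feasible at $a'(v^-)+1$, so $X'_v\ge1$. It is feasible but not optimal at $a'(v^-)$, so $\gamma'_v>0$.

(b) For $S=\{v,w\}$ and $t=0,1$, the entries are $\langle\emptyset\rangle$ and $\langle v\rangle$. By (T1), $\langle v\rangle$ is optimal in $I'$ at demand $a'(\langle\emptyset\rangle)+1$. By (a), $\langle w\rangle$ is feasible there, so it costs more.

(c) Let $S=A\cup\{w\}$. At $t=X(A)$, the only feasible choice without $w^+$ is $\langle A\rangle$, and every choice with $w^+$ costs more. At $t=X(A)+1$, the entry is some $\langle A^*\rangle$ with $w\in A^*$. We have $A^*=\{w\}$ exactly when $X_w>X(A)$.

By (T1), $\langle A^*\rangle$ is optimal in $I'$ at demand $a'(\langle A\rangle)+1$. If $A^*=\{w\}$, its feasibility gives $X'_w>X'(A)$. Otherwise, $\langle w\rangle$ is cheaper than $\langle A^*\rangle$ by (a). It must then be infeasible, so $X'_w\le X'(A)$.

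(d) Let $S=\{r,v\}$. At $t=h$, only choices with $r^+$ are feasible, and $\langle\emptyset;r^+\rangle$ is the cheaper one. At $t=h+1$, only $\langle v;r^+\rangle$ is feasible. These are therefore the entries of $I'$ at some consecutive demands $b$ and $b+1$. Remove one unit of $r^+$ from the second allocation and compare it with the first. By (R),

$$\ell_r(b-a'(v^-))+c'(v^-)<\ell_r(b-a'(v^+))+c'(v^+).$$

This is $\beta'_rX'_v<\gamma'_v$.

(e) Let $S=\{r,v\}$, and recall that $n_r=\beta_rh>\beta_rX_v$. At $t=-h$, only $\langle v;r^+\rangle$ attains a negative local cost. At $t=0$, the choice $\langle\emptyset;r^-\rangle$ costs 0 and all others cost more. These are therefore the entries of $I'$ at some demands $b<b^*\le a'(r^-)+a'(v^-)$.

At demand $b$, item $r^+$ supplies $q=b-a'(v^+)$, which lies in segment 1. We have $q<q+X'_v<a'(r^-)$. By (T2), $q+X'_v$ also lies in segment 1. Replacing $v^+$ by $v^-$ and raising $r^+$ to $q+X'_v$ is thus feasible. This must increase the cost, so $\beta'_rX'_v>\gamma'_v$. ■

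Let $A$ and $A^*$ be sets of main lots with $X(A)<X(A^*)$. Then $X(A)<X_{p_A}\le X(A^*)$. Applying part (c) twice with $w=p_A$ gives

$$X(A)<X(A^*)\ \Longrightarrow\ X'(A)<X'(A^*). \tag{7}$$

Let $v$ and $w$ be the two lots of a comparison $\beta_rY<\beta_sY^*$. Parts (d), (b), and (e) give

$$\beta'_rX'_v<\gamma'_v<\gamma'_w<\beta'_sX'_w. \tag{8}$$

### 5.3 Fixing the Unit

The inequalities obtained so far survive when the lengths and costs of all lots are multiplied by a common integer. The next proposition removes this freedom.

**Proposition 7** $X'_u=X'_{\bar u}=1$.

*Proof:* We argue for $u$. The proof for $\bar u$ is identical.

Let $v$ and $w$ be the lots of comparison (4), with lengths 10 and 12. By (7), $X'_w<X'_v+X'_{d_i}$ for $i=1,2,3$, and $X'_{d_1}+X'_{d_2}+X'_{d_3}<X'_v$. Hence $3X'_w<4X'_v$, and (8) gives $3\beta'_*<4\beta'_0$. Since $34<36<40$, parts (b) and (d) of Proposition 6 now give

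$$\gamma'_{v_1}>\gamma'_u>\beta'_0X'_u>\tfrac34\,\beta'_*X'_u. \tag{9}$$

Write $r=r_*$ and $n'=\ell_r(a'(r^-))-c'(r^-)$.

Consider $S=\{r,v_1\}$, where every choice with $r^+$ costs at least $2+40t$. At $t=0,1$, the entries are $\langle\emptyset;r^-\rangle$ and $\langle v_1;r^-\rangle$, with costs 0 and 40. By (T1), the second is optimal in $I'$ at demand $a'(r^-)+a'(v_1^-)+1$. By (T2), this demand can also be met by $v_1^-$ together with $a'(r^-)+1$ units of $r^+$. Comparing the costs gives

$$\gamma'_{v_1}<n'+\beta'_*. \tag{10}$$

Next consider $S=\{r,u,v_2\}$ and $t=1,2,3$. The choices with $r^-$ have offsets and costs $(0,0)$, $(1,36)$, $(2,79)$, and $(3,115)$. The unique best choice with $r^+$ is $\langle u,v_2;r^+\rangle$, which costs $40t-3$. So the three consecutive entries are

$$W_1=\langle u;r^-\rangle,\qquad W_2=\langle u,v_2;r^+\rangle,\qquad W_3=\langle u,v_2;r^-\rangle,$$

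with costs 36, 77, and 115.

Let $W=\langle v_2;r^-\rangle$ and $b=a'(W)$. By (7), $0<X'_u<X'_{v_2}$, so $a'(W_1)<b<a'(W_3)$. By (T1), the entry of $I'$ at $b$ is $W_2$ or $W_3$. It is not $W_3$, because $W$ is feasible and cheaper. So it is $W_2$, and by (R), item $r^+$ supplies $a'(r^-)-X'_u$. Comparing its cost with that of $W$ gives

$$n'-\beta'_*X'_u+\gamma'_u<0. \tag{11}$$

Adding (10) and (11), and using (9),

$$\tfrac32\,\beta'_*X'_u<\gamma'_u+\gamma'_{v_1}<\beta'_*(X'_u+1).$$

Hence $X'_u<2$. As $X'_u$ is a positive integer, it equals 1. ■

**Theorem 3** *Let quantities be integers. For every computable function $F$, there is a tie-free simple instance with $N$ items, 20 of them divisible, with the following property. In every PLKP instance with the same table, both the total supply and the cost of the total supply exceed $F(N)$.*

*Proof:* We first show that the numbers $X'_v$ solve $\Sigma$. Let $A$ and $A^*$ be sets of main lots that avoid $\bar u$ and satisfy $X(A)=X(A^*)$. Applying (7) to $A$ and $A^*\cup\{\bar u\}$ gives $X'(A)<X'(A^*)+1$. By symmetry and integrality, $X'(A)=X'(A^*)$. In particular, the sum equations hold.

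The length of each lot $w$ belonging to (5) or (6) is tied to a variable by an equation of the form $X_w=X_v$, $X_w=X_z+X_u$, or $X_w+X_u=X_z$. These equations are preserved in the same way. By (8), comparisons (5) and (6) therefore hold with primes. They give

$$\beta'_0(X'_z-1)<\underline\beta'_xX'_y<\beta'_0X'_xX'_y<\overline\beta'_xX'_y<\beta'_0(X'_z+1).$$

Hence $X'_z=X'_xX'_y$, and $X'$ is a solution.

For each multiplier $x$, the total supply of $I'$ is at least $a'(x^+)\ge X'_x$. The cost of the total supply is at least $\overline\beta'_x>\beta'_0X'_x\ge X'_x$.

With nine multipliers, $I$ has 20 divisible items, and its number of items $N(\Sigma)$ is computable from $\Sigma$. If the theorem failed for some computable $F$, then $G(\Sigma)=F(N(\Sigma))$ would contradict Proposition 2(b). ■

## 6 Undecidability of Inverse Winner Determination

An observer who sees only who wins may ask whether any bids could have produced that outcome.

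**Theorem 4** *Let quantities be integers. Both of the following problems are undecidable.*

*(a) Given $N$, a set $D$ of 12 items, and a family of winner sets, decide whether the family is $\mathcal O(I,B)$ for some simple instance with divisible items $D$.*

*(b) Given $N$, a set $D$ of 20 items, and a finite sequence of winner sets, decide whether the sequence is the table of some tie-free simple instance with divisible items $D$.*

*Proof:* For each $N$ there are finitely many inputs to (a). If (a) were decidable, we could list the realizable ones and find a realization of each by exhaustive search. The largest demand found would be a computable function $F(N)$ that contradicts Theorem 1.

The same argument, with Theorem 3, proves (b) once we have a computable bound on the length of a table. In a simple instance, the least cost with a given winner set is obtained by taking one unit of each divisible winner and then filling in order of slope. As a function of the demand, it has at most $N+1$ linear pieces. So there are at most $R=(N+1)2^N$ pieces in all. They have at most $2R+R^2$ end points and crossing points, and the optimal winner sets are constant between consecutive such points. The table thus has at most $2(2R+R^2)+1$ entries. ■

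## 7 Conclusions

The DP algorithms of [10] solve PLKP through its multiple choice structure, but PLKP does not inherit the coefficient reduction of MKP. With integer quantities, the numbers that index these algorithms cannot be brought below any computable function of the number of items while all optimal patterns are kept. Twelve divisible items suffice for one demand, and twenty suffice for all demands without ties.

Two questions remain. The first is the least number of divisible items that rules out a computable bound for simple instances with one demand. It lies between 2 and 12 by Proposition 1 and Theorem 1. By Propositions 2(a) and 5, a computable bound for five divisible items would decide the solvability in natural numbers of every polynomial equation in two unknowns. The second question is whether the results extend to instances in which every cost is continuous and concave with $\underline a_j=0$. Our proofs use indivisible items and do not cover that class.

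## Appendix

### Proof of Proposition 1

*Proof:* Let $\omega\in\mathbb Q^m$. For each $\sigma\in\{0,\pm1\}^m$, impose $\sigma\cdot\omega'\ge1$ if $\sigma\cdot\omega>0$, and $\sigma\cdot\omega'=0$ if $\sigma\cdot\omega=0$. The resulting polyhedron contains a multiple of $\omega$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of that vertex is an integer vector with entries at most $m!$ in absolute value. It gives every such linear form the same sign as $\omega$ does.

Suppose that there is one divisible item, with capacity $\overline a$, fixed charge $n$, and slope $\beta$. Divide all prices by $\beta$, so that the slope is 1. A set $A$ of indivisible items, with quantity $a(A)$ and cost $c(A)$, is feasible if $a(A)\ge B$. Together with the divisible item it can be optimal only if $0<B-a(A)\le\overline a$, and it then costs $c(A)+n+B-a(A)$.

These conditions, and all comparisons between these costs, are signs of forms with coefficients $0,\pm1$ in the $2N+1$ remaining data. Apply the first paragraph to those data and keep the slope 1.

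With no divisible item, the same argument preserves the weak orders of the numbers $a(A)$ and of the numbers $c(A)$. These orders determine the table, because each demand has the same feasible sets as the least subset sum that is at least as large. ■

### Proof of Proposition 2

*Proof:* (a) Write $P=P_1-P_2$, where $P_1$ and $P_2$ are nonzero and have nonnegative coefficients. Start with $u$, the multipliers, and their required equations. Build each monomial from $u$ by a chain of product equations with new variables. If a monomial has coefficient $c$ in $P_1$ or $P_2$, introduce $c$ new variables and equate each of them to it. Finally, equate the sum of the copies for $P_1$ with the sum of the copies for $P_2$.

Given $X_u=1$, the multipliers determine all other variables. All variables are positive exactly when all multipliers exceed 1. The last equation holds exactly when $P=0$.

(b) We use Matiyasevich's nine unknowns theorem, proved in [9]. For every recursively enumerable set $E$ of positive integers, there is an integer polynomial $P$ such that $a\in E$ if and only if $P(a,y_1,\dots,y_9)=0$ has a solution in nonnegative integers.

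Take $E$ undecidable, and let $\Sigma_a$ be the system for $P(a,x_1-2,\dots,x_9-2)$. If $G$ existed, trying all multipliers up to $G(\Sigma_a)$ would decide whether $a\in E$. ■

### Proof of Proposition 3

*Proof:* Give *level* $3^g$ to the items of group $g$ and level 0 to the spot items. For (b), put $K=3^{m+2}$ and $B=KM$. For a window $\tau=(S,t)$ with local optimum $\zeta_\tau$, the selector $s_\tau$ has level $K-\kappa(S)$, quantity $(K-\kappa(S))M-t$, and cost $(K-\kappa(S))\Gamma-\zeta_\tau$.

The level of an allocation is the sum of the levels of its winners. The *target level* is $\kappa(S)$ in (a) and $K$ in (b).

Let $E_1$ be the sum, over all items, of the absolute difference between the capacity and $M$ times the level. This number does not depend on $M$. Choose $M>E_1+\max|t|$. Then all capacities are positive, and no allocation below the target level is feasible.

The cost of any allocation differs from $\Gamma$ times its level by at most some $E_2$ that does not depend on $\Gamma$. Choose $\Gamma>2E_2$, and large enough that the prices and fixed charges of all items of positive level are positive. An allocation of lower level is then always cheaper. So if the target level is feasible, every optimal allocation has that level.

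Each group has at most two items. By uniqueness of base 3 expansions, a set of group items has level $\kappa(S)$ exactly when it contains one item from each group of $S$ and none from the others. Such allocations correspond to the solutions of the local problem, under the added restriction $\theta>-3^gM$ on the offset of a line.

This restriction removes no local optimum. If a local optimum uses the line, then its total is exactly $t$, so $\theta\ge-|t|-E_1>-M$. This proves (a).

For (b), all group items together have level less than $3^{m+1}<K$, and each selector has level greater than $K/2$. An allocation of level $K$ therefore contains exactly one selector $s_\tau$, and its other items have level $\kappa(S)$. It is feasible exactly when those items are feasible for the local problem of $\tau$. Its cost is $K\Gamma-\zeta_\tau$ plus their local cost. Hence the optimal cost is $K\Gamma$, and it is attained precisely by the local optima of all the windows. ■
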